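# Active Learning without the Feasible Region: Tight Label Costs in Contextual Stochastic Linear Optimization

Claude

*Autonomous unpublished manuscript*

We determine how many labels an active learner can lose by ignoring the feasible region in contextual stochastic linear optimization (CSLO). We consider finite well-specified classes, bounded labels, and a known feature distribution. A *blind* learner sees the region only after acquiring its labels. We compare it with a learner that knows the region in advance and faces the hardest one, and we allow the blind learner a constant factor more excess risk. In every fixed dimension $d\ge3$, the worst-case ratio of their label complexities at accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2})$. In particular, there are instances where $O(1)$ labels suffice for each region, while no blind rule improves on the order of supervised learning. This lower bound also holds for importance-weighted sampling by prediction uncertainty under any Lipschitz loss, including SPO+. For $d=2$ the worst-case ratio is $\Theta(\varepsilon^{-1/2})$. These polynomial losses are start-up costs: for every fixed $d\ge2$ and all sufficiently large label budgets, the worst-case ratio is $\Theta(\log(1/\varepsilon))$.

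## 1 INTRODUCTION

In CSLO, a decision maker observes a feature $x$ and chooses a point $w$ of a feasible region $S$ to minimize $\mathbb E[c\mid x]^Tw$. When observations of the cost vector $c$ are expensive, an active learner tries to request only the useful ones. Which labels are useful depends on $S$, and exploiting this dependence can be computationally hard.

Anonymous [2024] proposes a way around this difficulty. The algorithm IWAL-PU labels a feature with probability proportional to the largest disagreement among the remaining predictors. This score requires no analysis of $S$, and under the squared loss the entire acquisition process is independent of $S$. This raises the question that we study: how close can the best acquisition rule that ignores the feasible region come to rules that use it?

A comparison on one region is uninformative, since a region consisting of one point needs no labels. We therefore use a benchmark that favors the blind learner. Fix the class and the feature distribution, and suppose that **every** region of diameter at most one can be learned to excess risk $\varepsilon$ with $n$ labels when it is known in advance. Let $\Lambda_d(n)$ be the worst-case number of labels that a blind learner then needs for excess risk $A\varepsilon$. For fixed $d$, a sufficiently large constant $A$, and $\varepsilon\to0$, we prove the following.

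| | $d=2$ | $d\ge3$ |
|---|---|---|
| $\sup_{n\ge1}\Lambda_d(n)/n$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| $\Lambda_d(n)/n$ for all $n\ge n_0(d,\varepsilon)$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log(1/\varepsilon))$ |

Our contributions are as follows.

- For $d\ge3$, blind learners can need $\Omega(n/\varepsilon^2)$ labels, for all $n$ from a constant up to order $\varepsilon^{-(d-2)/2}$ (Theorem 1). Supervised learning matches this bound in fixed dimension (Proposition 1).
- The same lower bound holds for IWAL-PU even when its loss depends on the region (Corollary 1).
- A blind learner needs only $O(d^3\log(1/\varepsilon))$ runs of region-aware learners, plus a number of labels that depends only on $d$ and $\varepsilon$ (Theorem 2). The logarithm is necessary (Theorem 3).
- Dimension three is the threshold for the factor $\varepsilon^{-2}$ (Theorem 4).

The lower bounds hold for every constant $A\ge1$. The upper bounds count labels and make no claim about running time.

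### 1.1 Example of application: Treatment rules that change

Anonymous [2024] considers treatment design, where $c$ lists the effects of drugs and $S$ encodes the permitted dosage combinations. A hospital may collect patient feedback before these rules are settled. Suppose that a small study would suffice for each possible set of rules. One might hope that a slightly larger study would serve whichever rules are adopted. Theorem 1 shows that this can fail with three cost coefficients. Theorem 2 shows that it holds up to a logarithm once the individual studies are large.

### 1.2 Related work

IWAL-PU builds on the importance weighting of Beygelzimer et al. [2009]. Its risk is measured by the SPO loss of Elmachtoub and Grigas [2022], who also introduce the surrogate SPO+. Liu et al. [2023] give a margin-based rule that uses $S$. The closest comparison in CSLO is by Wan et al. [2026]. Under a suboptimality gap assumption, they show that a directional score stops earlier than prediction uncertainty. In classification, Hanneke and Yang [2019] show that optimizing a surrogate risk can waste labels. These results concern particular scores or objectives, whereas our lower bounds cover all blind rules and have matching upper bounds.

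The blind protocol is analogous to reward-free reinforcement learning. There, the cost of not knowing the reward is a factor of the number of states in tabular models [Jin et al., 2020]. It disappears up to horizon and logarithmic factors in linear models [Wagenmaker et al., 2022], and it can be exponential under weaker assumptions [Wang et al., 2020]. Our gaps are functions of the accuracy, with the dimension of the decision problem fixed.

Binary decision problems are mixtures of threshold problems [Schervish, 1989], and Langford and Zadrozny [2005] estimate probabilities by learning many thresholds. Our planar upper bound builds on these ideas. Kleinberg et al. [2023] show that there are obstacles to such representations with more outcomes.

We also borrow several techniques. The hard regions resemble the packing of convex bodies by Bronshtein [1976], and we select them with a Johnson-type bound from coding theory. Queries that are informative but irrelevant to the objective are familiar in structured bandits [Amin et al., 2011]. Proposition 1 adapts the enumeration argument of Hopkins et al. [2022]. Theorem 2 uses entropy projection, as in the analysis of boosting by Kivinen and Warmuth [1999].

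## 2 LOWER BOUND FOR BLIND LABEL ACQUISITION

In this section, we define the model and then show that blind acquisition can lose the whole benefit of active learning.

### 2.1 Preliminaries

An *instance* consists of a finite feature space $\mathcal X$, a known distribution $\mu$ with full support, and a finite class $\mathcal H$ of maps $h:\mathcal X\to\mathbb R^d$ with $\|h(x)\|\le1/2$. Norms are Euclidean. A label distribution is *admissible* if $\|c\|\le1$ and the map $h^*(x):=\mathbb E[c\mid x]$ belongs to $\mathcal H$.

A learner is randomized and chooses features adaptively. Each query returns an independent label. This model is equivalent to stream-based learning with unlimited unlabeled data.

A *region* is a nonempty compact convex set $S\subset\mathbb R^d$ of diameter at most one. Write
$$F_S(c)=\min_{w\in S}c^Tw,\qquad \operatorname{reg}_S(w,c)=c^Tw-F_S(c),$$
and let $w^*(c)$ be a fixed minimizer. A policy $\psi:\mathcal X\to S$ has excess risk
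$$\mathcal E_S(\psi)=\mathbb E_{x\sim\mu}\operatorname{reg}_S(\psi(x),h^*(x))\le 1/2.$$
For $\psi=w^*\circ h$, this is the excess SPO risk of $h$. It is invariant under translations of $S$.

**Definition 1.** *$N_{\rm aware}(\varepsilon)$ is the least $n$ such that, for every region $S$, some learner uses at most $n$ labels and achieves $\mathbb E\,\mathcal E_S\le\varepsilon$ under every admissible distribution. $N_{\rm blind}(\varepsilon)$ is defined in the same way, except that one query rule must serve all regions. The final policy may depend arbitrarily on $S$ and the data. Given $A\ge1$ and $\varepsilon>0$, let*
$$\Lambda_d(n)=\sup\{N_{\rm blind}(A\varepsilon):N_{\rm aware}(\varepsilon)\le n\},$$
*where the supremum is over instances in dimension $d$.*

Throughout, $C$ denotes an absolute constant, and $c_A,C_A$ denote positive constants that depend only on $A$. We write $[q]=\{1,\dots,q\}$, and $e_d$ is the last coordinate vector. We use the Chernoff bound
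$$\mathbb P(Z\ge t)\le(e/8)^t\le e^{-t}\quad\text{for binomial $Z$ with }\mathbb EZ\le t/8.\tag{1}$$

### 2.2 Label complexity analysis

**Theorem 1 (Lower bound for every blind rule).** *Let $A\ge1$, $d\ge3$, $\varepsilon\le c_A$, and $C_A\le n\le(c_A/\varepsilon)^{(d-2)/2}$. There is an instance with*
$$N_{\rm aware}(\varepsilon)\le n\qquad\text{and}\qquad N_{\rm blind}(A\varepsilon)\ge c_A\,n/\varepsilon^2 .$$

For $d=3$ and constant $n$, the instance is small. It has $O(\varepsilon^{-2})$ predictors, and its hard regions are pyramids with $O(\log(1/\varepsilon))$ vertices. The aware learner can run on a stream of expected length $O(\varepsilon^{-2})$.

The next result shows that labeling every sample attains the same order.

**Proposition 1 (Matching bound by supervised learning).** *If $N_{\rm aware}(\varepsilon)\le n$ with $n\ge1$, then $N_{\rm blind}(2\varepsilon)\le\lceil3dn/\varepsilon^2\rceil$, using i.i.d. features from $\mu$.*

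*Proof of Proposition 1.* Let $V$ be a 1-net of the unit sphere with $|V|\le3^d$. Every unit vector has inner product at least $1/2$ with some point of $V$, so $\operatorname{conv}V$ contains the ball of radius $1/2$. Thus $h^*$ is also the mean of an admissible distribution supported on $V$.

Given $S\ni0$, draw the random seed of the aware learner and simulate it on every label sequence in $V^n$. This produces a set $\Pi$ of at most $3^{dn}$ policies with $\mathbb E\min_{\psi\in\Pi}\mathcal E_S(\psi)\le\varepsilon$. Minimize the empirical mean of $c^T\psi(x)\in[-1,1]$ over $\Pi$ on $N$ i.i.d. samples. By the sub-Gaussian maximal inequality, this adds at most $\sqrt{2\ln|\Pi|/N}\le\varepsilon$ to the expected risk. □

We next consider IWAL-PU. In round $t$, it labels $x_t\sim\mu$ with probability $\max_{h,h'\in H_{t-1}}\|h(x_t)-h'(x_t)\|$, where $H_0=\mathcal H$. It then discards every predictor whose importance-weighted average loss exceeds the minimum by more than
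$$r_t=2L_\ell\sqrt{\ln(2t|\mathcal H|/\delta)/t}.$$
Here $L_\ell$ is the Lipschitz constant of the loss and $\delta\in(0,1]$. With the SPO+ loss, the sets $H_t$ depend on $S$, so the algorithm is not blind. This dependence does not help on our instance.

**Corollary 1 (Lower bound for IWAL-PU).** *Run IWAL-PU on the instance of Theorem 1, with a Lipschitz loss and a deterministic horizon that may both depend on $S$. Suppose its expected excess SPO risk is at most $A\varepsilon$ for all regions and admissible distributions. Then for some region it acquires at least $c_An/\varepsilon^2$ labels in expectation.*

The proof is in Appendix A. The corollary is consistent with the upper bounds of Anonymous [2024], whose error-bound constants depend on the instance. Our instance changes with $\varepsilon$.

#### 2.2.1 Proof of Theorem 1

The first lemma says that a region can be sensitive to only a few perturbations along a line.

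**Lemma 1.** *Fix a region $S$ and $\Delta>0$, and let $\kappa(y)=e_d^T\big(w^*(y-\Delta e_d)-w^*(y+\Delta e_d)\big)$.*

- *(a) For all $y$ and $q$, we have $\kappa(y)\in[0,1]$ and $\sum_{a=1}^q\kappa(y+2a\Delta e_d)\le1$.*
- *(b) For $\zeta,\zeta'\in\{-1,0,1\}$, we have $\operatorname{reg}_S\big(w^*(y+\zeta'\Delta e_d),\,y+\zeta\Delta e_d\big)\le|\zeta-\zeta'|\,\Delta\,\kappa(y)$.*

*Proof of Lemma 1.* Optimality gives $0\le\operatorname{reg}_S(w^*(c'),c)\le(c-c')^T(w^*(c')-w^*(c))$. Hence $t\mapsto e_d^Tw^*(y+te_d)$ is nonincreasing, and (b) follows. The values of this function lie in an interval of length one, and the sum in (a) telescopes. □

Call $y$ a *tie* of $S$ if
$$\operatorname{reg}_S(w,y+\Delta e_d)+\operatorname{reg}_S(w,y-\Delta e_d)\ge\Delta/4\quad\text{for all }w\in S.$$
In all lower bounds, the label at $x$ is $h^*(x)$ with its last coordinate replaced by a $\{\pm3/4\}$-valued variable of the same mean. This distribution is admissible, and both outcomes have probability at least $1/6$. Shifting the mean by $\pm\Delta e_d$ therefore costs at most $(2\Delta/3)^2/(5/36)\le4\Delta^2$ in Kullback–Leibler divergence.

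**Lemma 2.** *Let $b\ge100$ and $\Delta=256Aq\varepsilon$. Let $h^*$ be determined by a random variable $\omega$ and an independent uniform $\xi\in\{\pm1\}^b$. Suppose that $\omega$ determines a region $S$, a map $h_\omega$ of norm at most $1/2$, and disjoint sets $X_0,\dots,X_b\subseteq\mathcal X$ such that:*

- *for $k\ge1$, $\mu(X_k)=1/(2qb)$, and at each $x\in X_k$ the vector $h_\omega(x)$ is a tie of $S$ and $h^*(x)=h_\omega(x)+\xi_k\Delta e_d$;*
- *$h^*=h_\omega$ outside $X_0\cup\dots\cup X_b$.*

*Consider a blind learner with at most $N\le b/(512\Delta^2)$ labels, and let $E$ be the event that it queries $X_0$. Then:*

- *(a) $\mathbb P(\mathcal E_S\ge4A\varepsilon)\ge7/8-\mathbb P(E)$.*
- *(b) If $h_\omega$ does not depend on $\omega$, and each feature lies in $X_0$ with probability at most $e^{-b/8}/N$, then $\mathbb P(E)\le1/8$.*

*Proof of Lemma 2.* Define two more laws for $\omega$, $\xi$, the transcript and the output. Under $\mathbb Q$, replace $h^*$ by $h_\omega$ on $X_0$. Under $\mathbb P_0$, replace it by $h_\omega$ everywhere. The laws $\mathbb P$ and $\mathbb Q$ agree on events contained in $E^c$.

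The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb P_0)\le4N\Delta^2\le b/128$. By data processing, every event $G$ with $\mathbb P_0(G)\le e^{-b/8}$ satisfies
$$\mathbb Q(G)\le\frac{b/128+\ln2}{b/8}\le\frac18.\tag{2}$$
In part (b), the queries are independent of $\omega$ under $\mathbb P_0$. Thus $\mathbb P_0(E)\le e^{-b/8}$, and $\mathbb P(E)=\mathbb Q(E)\le1/8$.

For part (a), let $\hat\xi_k$ be the value of $\xi_k$ under which the output policy has the smaller risk on $X_k$, breaking ties by a fixed rule. The two risks sum to at least $\Delta/(8qb)$. Each $k$ with $\hat\xi_k\ne\xi_k$ therefore contributes at least $\Delta/(16qb)$, and $b/4$ such indices give $\mathcal E_S\ge\Delta/(64q)=4A\varepsilon$.

Let $G$ be the event that there are fewer than $b/4$ such indices. Under $\mathbb P_0$, $\hat\xi$ is independent of $\xi$, so Hoeffding's inequality gives $\mathbb P_0(G)\le e^{-b/8}$. By (2), $\mathbb P(G)\le\mathbb P(E)+1/8$. □

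We need one more device. Put $m=\lceil512A\rceil$. A *probe storing* $\zeta\in\{-1,0,1\}$ is a feature with $h^*(x)=(1/4+\zeta/8)e_d$. The decision $w^*(e_d)$ has zero regret at every probe, for every region. By Hoeffding's inequality, $R=\lceil512\ln(2m^2)\rceil$ labels suffice to *read* $\zeta$ with error probability at most $m^{-2}$, under any admissible distribution.

*Proof of Theorem 1.* Set
$$q=8m^2,\quad\Delta=256Aq\varepsilon,\quad b=\Big\lfloor\frac n{mR}\Big\rfloor,\quad N=\frac b{512\Delta^2},\quad K=\lceil Ne^{b/8}\rceil,\quad L=\lceil2m^2\ln K\rceil,$$
and $s=4\sqrt{q\Delta}$. Then $L=O_A(b+\ln(1/\varepsilon))$ and $s^2=O_A(\varepsilon)$. With suitable constants, the assumptions of the theorem give $b\ge100$, $s\le1/2$, and $L\le s^{-(d-2)}$.

**The instance.** Choose a set $\Sigma\subset[q]^L$ of $K$ words, any two of which agree in at most $L/m^2$ positions. Such a set exists, since by (1) a random pair of words fails this condition with probability at most $K^{-2}$.

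By a volume argument, the unit ball of $\mathbb R^{d-2}$ contains points $u_1,\dots,u_L$ at pairwise distance at least $s$. For $i\in[L]$ and $a\in[q]$, put
$$v_{i,a}=\tfrac12\|u_i\|^2+8a\Delta,\qquad y_{i,a}=\tfrac14(1,u_i,v_{i,a})\in\mathbb R^d.$$

Half of the mass of $\mu$ is uniform on features $(i,a,k)\in[L]\times[q]\times[b]$. The other half is uniform on probes $(\sigma',k)\in\Sigma\times[b]$. For each $\sigma\in\Sigma$ and $\xi\in\{\pm1\}^b$, the class contains a predictor with
$$h_{\sigma,\xi}(i,a,k)=y_{i,a}+\mathbf 1\{a=\sigma_i\}\,\xi_k\Delta e_d,$$
under which the probe $(\sigma',k)$ stores $\mathbf 1\{\sigma'=\sigma\}\xi_k$. Since $v_{i,a}\le5/8$ and $\Delta\le1/64$, all predictions have norm at most $1/2$.

**Every region is easy.** Fix $S$, and call a word $\sigma$ *relevant* if $\sum_i\kappa(y_{i,\sigma_i})>2L/m$. We claim that fewer than $m$ words are relevant. Otherwise take $m$ of them, and let $n_{i,a}$ count those with symbol $a$ in position $i$. Using $n_{i,a}\le1+\binom{n_{i,a}}2$ and Lemma 1(a),
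$$2L<\sum_{i,a}n_{i,a}\kappa(y_{i,a})\le L+\sum_{i,a}\binom{n_{i,a}}2\le L+\binom m2\frac L{m^2}<2L,$$
which is a contradiction.

The aware learner reads all probes of the relevant words, using at most $mRb\le n$ labels. It then treats each $k$ separately. If exactly one probe $(\sigma',k)$ reads a nonzero value $\zeta$, it predicts $y_{i,a}+\mathbf 1\{a=\sigma'_i\}\zeta\Delta e_d$ at $(i,a,k)$. Otherwise it predicts $y_{i,a}$. It applies $w^*$ to these predictions and uses $w^*(e_d)$ at probes.

Measure the risk on the features with index $k$ in units of $\Delta/(2qb)$, and apply Lemma 1(b). This risk never exceeds $2$. With probability at least $1-1/m$, all readings with index $k$ are correct. The risk is then zero if the true word is relevant, and at most $2/m$ otherwise. Summing over $k$ gives
$$\mathbb E\,\mathcal E_S\le\frac\Delta{2q}\cdot\frac4m\le\varepsilon.$$

**Blind learning is hard.** For $\sigma\in\Sigma$, define
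$$z_j=(v_{j,\sigma_j}-\|u_j\|^2,\;u_j,\;0),\qquad S_\sigma=-\tfrac14\operatorname{conv}\{e_d,z_1,\dots,z_L\}.$$
This is a region, since $\|z_j\|\le2$. Let $y=y_{i,\sigma_i}$. Because $8q\Delta=s^2/2$,
$$4y^Tz_j=\tfrac12\|u_i\|^2-\tfrac12\|u_i-u_j\|^2+8\sigma_j\Delta\le v_{i,\sigma_i}=4y^Te_d,$$
with equality for $j=i$. Thus both $-e_d/4$ and $-z_i/4$ are optimal at $y$. It follows that
$$F_{S_\sigma}(y+\Delta e_d)\le F_{S_\sigma}(y)-\Delta/4,\qquad F_{S_\sigma}(y-\Delta e_d)\le F_{S_\sigma}(y),$$
so $y$ is a tie of $S_\sigma$.

Apply Lemma 2 with $\omega=\sigma$ uniform on $\Sigma$ and $S=S_\sigma$. Let $X_k=\{(i,\sigma_i,k):i\in[L]\}$, let $X_0$ consist of the probes of $\sigma$, and obtain $h_\omega$ by setting $\xi=0$. This map does not depend on $\sigma$, and $1/K\le e^{-b/8}/N$. Every blind learner with at most $N$ labels therefore has $\mathcal E_{S_\sigma}\ge4A\varepsilon$ with probability at least $3/4$. Hence $N_{\rm blind}(A\varepsilon)>N\ge c_An/\varepsilon^2$. □

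## 3 LOGARITHMIC COST FOR LARGE LABEL BUDGETS

Theorem 1 restricts the size of $n$. In this section, we show that some restriction is necessary, and we determine the cost of blindness when $n$ is large.

### 3.1 Motivation and algorithm

A blind learner may run aware learners on regions of its own choice. Their outputs partition the feature space, and we want a partition that supports good decisions for every region. The key is to choose each new region as a Minkowski average of many regions, so that one run makes progress on all of them.

Let $\mathcal W$ be an $\varepsilon$-net of the unit ball, contained in the ball, of size $W\le(3/\varepsilon)^d$. We translate all regions to contain the origin. Suppose that we have a sample of pairs $(x_j,y_j)\in\mathcal X\times\mathcal W$. Let $\nu(U,y)$ be the fraction of pairs with $x_j\in U$ and $y_j=y$. For a partition $\mathcal U$ of $\mathcal X$, define
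$$J_{\mathcal U}(S)=\sum_{U\in\mathcal U}\min_{w\in S}\sum_y\nu(U,y)\operatorname{reg}_S(w,y)=\sum_{U\in\mathcal U}\Big[F_S\Big(\sum_y\nu(U,y)y\Big)-\sum_y\nu(U,y)F_S(y)\Big].$$
The second expression shows that $J_{\mathcal U}$ is linear under Minkowski averages and 2-Lipschitz in the Hausdorff distance.

**Lemma 3 (Progress from one region).** *Let $\gamma\in(0,1)$ and $\bar d=d+1$. For every sample, there is a potential $\Phi(\mathcal U)\in[-\bar d\ln W,\infty]$ that does not decrease under refinement. If $J_{\mathcal U}(S)>2\gamma$ for some region $S$, then:*

- *(a) $\Phi(\mathcal U)\le\ln(W/\gamma^2)$.*
- *(b) There is a region $\bar S\ni0$ such that every refinement $\mathcal U'$ with $J_{\mathcal U'}(\bar S)\le\gamma/e^2$ satisfies $\Phi(\mathcal U')\ge\Phi(\mathcal U)+1/\bar d$.*

The proof is in Appendix A. Let $S^\sharp$ be the convex hull of the points of $\mathcal W$ within distance $\varepsilon$ of $S$. It is within Hausdorff distance $\varepsilon$ of $S$. Our risk notation extends to such sets. Since $S^\sharp/2$ is a region, $N_{\rm aware}(\varepsilon)$ labels suffice for expected excess risk $2\varepsilon$ on $S^\sharp$.

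**Algorithm 1** Blind Acquisition by Averaged Regions

1. Draw $x_1,\dots,x_M$ from $\mu$. Let $y_j$ be the point of $\mathcal W$ nearest to the mean of $\lceil\varepsilon^{-2}\rceil$ labels at $x_j$. Set $\mathcal U=\{\mathcal X\}$ and $\gamma=100\varepsilon$.
2. For at most $T$ rounds, while $\sup_SJ_{\mathcal U}(S)>2\gamma$:
   - Take $\bar S$ from Lemma 3, and run the aware learner for $\bar S^\sharp$ on fresh labels to obtain $\psi$.
   - Refine $\mathcal U$ according to the point of $\mathcal W$ nearest to $\psi(x)$.
3. When $S$ is revealed, choose for each cell a vertex of $S^\sharp$ with the least empirical regret, and project it onto $S$.

### 3.2 Label complexity of the algorithm

**Theorem 2 (Logarithmic overhead after a start-up cost).** *For every instance and every $\varepsilon\le1/200$,*
$$N_{\rm blind}(210\varepsilon)\le Cd^3\ln(1/\varepsilon)\,N_{\rm aware}(\varepsilon)+\exp\big(Cd^4\ln^2(1/\varepsilon)\big).$$

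The additive term does not depend on $\mathcal X$, $\mu$, or $\mathcal H$. For fixed $d\ge3$, Theorem 1 shows that it cannot be replaced by $o(\varepsilon^{-(d+2)/2})$.

*Proof of Theorem 2.* Take
$$T_0=\big\lceil\bar d\big(\bar d\ln W+\ln(W/\gamma^2)\big)\big\rceil+1,\qquad T=8T_0,\qquad M=\lceil CW^{T+1}/\varepsilon^2\rceil.$$
These choices give the stated number of labels.

Let $\mathcal N$ be the set of polytopes with vertices in $\mathcal W$, so $|\mathcal N|\le2^W$. For the analysis, draw in advance an independent aware run for each round and each $S'\in\mathcal N$. Given these runs, at most $(T+1)2^{WT}$ partitions can arise, each with at most $W^T$ cells.

Consider all pairs $(S',\psi)$ with $S'\in\mathcal N$, where $\psi$ is either one of the runs for $S'$, or a map into the vertices of $S'$ that is constant on the cells of one of these partitions. There are $\exp(O(W^{T+1}))$ such pairs, and they are independent of the sample in Step 1. The function $\operatorname{reg}_{S'}(w,\cdot)$ is 2-Lipschitz with values in $[0,2]$ on the unit ball, and $\mathbb E\|y_j-h^*(x_j)\|\le2\varepsilon$. By Hoeffding's inequality, with probability at least $1-\varepsilon$, all these pairs satisfy
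$$\Big|\frac1M\sum_j\operatorname{reg}_{S'}(\psi(x_j),y_j)-\mathcal E_{S'}(\psi)\Big|\le5\varepsilon.\tag{3}$$

Call a round *good* if its policy has excess risk at most $4\varepsilon$. Given the sample and the earlier rounds, each round is good with probability at least $1/2$. The probability that $T$ rounds are run and fewer than $T_0$ are good is thus at most $e^{-T_0}\le\varepsilon$.

Assume that (3) holds and this last event does not occur. In a good round, $\psi$ has empirical regret at most $9\varepsilon$ and varies by at most $2\varepsilon$ on each new cell. The new partition therefore satisfies
$$J_{\mathcal U'}(\bar S)\le J_{\mathcal U'}(\bar S^\sharp)+2\varepsilon\le13\varepsilon\le\gamma/e^2.$$
By Lemma 3(b), $T_0$ good rounds raise the potential above $\ln(W/\gamma^2)$. By Lemma 3(a) and the stopping rule, the final partition satisfies $J_{\mathcal U}(S)\le200\varepsilon$ for every region.

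The vertices chosen in Step 3 then have empirical regret at most $202\varepsilon$, and excess risk at most $207\varepsilon$ on $S^\sharp$ by (3). Passing to $S$ adds at most $\varepsilon$. The two failure events add at most $\varepsilon$ in expectation. □

### 3.3 A matching lower bound

**Theorem 3 (The logarithm is necessary).** *For $A\ge1$, $d\ge2$, $\varepsilon\le c_A$, and $n\ge C_A\varepsilon^{-1/2}$, we have $\Lambda_d(n)\ge c_An\ln(1/\varepsilon)$.*

The instance forces a blind learner to search an ordered list, where each comparison costs about as much as an entire aware run.

*Proof of Theorem 3.* Keep $m$ and $R$ as before, and set
$$q=\lfloor(2^{14}A\varepsilon)^{-1/2}\rfloor,\quad\Delta=256Aq\varepsilon,\quad y_a=\tfrac14(1,8a\Delta),\quad S_a=-\tfrac14\operatorname{conv}\{(0,1),(8a\Delta,0)\}.\tag{4}$$
For $d>2$, insert zero coordinates in the middle. We have $q\Delta\le1/64$. Both endpoints of $S_a$ are optimal at $y_a$, so $y_a$ is a tie of $S_a$, as in Theorem 1.

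**The instance.** Fix $b\ge100$. Half of the mass is uniform on features $(a,k)\in[q]\times[b]$, and the rest is uniform on probes. For each $G\subseteq[q]$ with $|G|\le m$, there is a *gate* consisting of $B=qb$ blocks of probes. Each block has one flag probe and one data probe for each $(a,k)$. A *gap* of $G$ is a maximal interval of $[q]\setminus G$.

A predictor is specified by an index $\sigma\in[q]$, signs $\xi_{a,k}$, and one *active* block in each gate. Its value at the feature $(a,k)$ is $y_a+\xi_{a,k}\Delta e_d$. All probes in inactive blocks store $0$. In the active block of $G$, the flag stores $1$. The data probe for $(a,k)$ stores $0$ if $a$ and $\sigma$ lie in the same gap of $G$, and stores $\xi_{a,k}$ otherwise.

**Every region is easy.** Given $S$, scan $[q]$ from left to right. Add $a$ to $G$ whenever the sum of $\kappa(y_{a'})$ since the last addition, including $a'=a$, exceeds $1/m$. By Lemma 1(a), $|G|\le m$, and each gap has total $\kappa$-weight at most $1/m$.

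Among $B$ distributions on $[0,1]$, median elimination finds one whose mean is within $\eta$ of the largest, with probability $1-\delta$, using $O(B\eta^{-2}\log(1/\delta))$ samples [Even-Dar et al., 2006]. Applied to the rescaled last coordinates of the flags of $G$, it finds the active block with probability at least $1-1/m$, using $O_A(B)$ labels.

The learner reads the data probes of that block and predicts $y_a+\zeta\Delta e_d$ at $(a,k)$, where $\zeta$ is the corresponding reading. By Lemma 1,
$$\mathbb E\,\mathcal E_S\le\frac\Delta{2q}\Big[\frac1m+2\Big(\frac1m+\frac1{m^2}\Big)\Big]\le\varepsilon.$$
It uses $O_A(qb)$ labels. We can therefore choose $b\ge100$ so that it uses at most $n$ labels and $B\ge c_An$.

**Blind learning is hard.** Draw all parameters of the predictor independently and uniformly. Put $t=\lfloor\ln(q/8)/\ln(m+1)\rfloor$, and consider a blind learner with at most $N=tB/32$ labels. A gate is *opened* when a probe in its active block is first queried.

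Given the past, the active block of an unopened gate is uniform among its untouched blocks. While at most $B/2$ of its blocks have been touched, a query opens it with probability at most $2/B$. At most $2N/B$ gates ever have more than $B/2$ touched blocks. The expected number of opened gates is thus at most $4N/B=t/8$, and more than $t$ are opened with probability at most $1/8$.

Now fix all randomness except $\sigma$, including uniform variables that generate the labels. Until the learner opens a gate with $\sigma\in G$, its transcript depends on $\sigma$ only through the gap containing $\sigma$ in each opened gate. Each gate has at most $m+1$ gaps. The number of values of $\sigma$ that belong to one of the first $t$ opened gates is therefore at most
$$m\sum_{j=0}^{t-1}(m+1)^j<(m+1)^t\le q/8.$$
So a gate containing $\sigma$ is opened with probability at most $1/4$.

Apply Lemma 2 with $\xi=(\xi_{\sigma,k})_{k\in[b]}$, and let $\omega$ contain all other parameters. Take $S=S_\sigma$ and $X_k=\{(\sigma,k)\}$. Let $X_0$ be the union of the active blocks of gates containing $\sigma$, and obtain $h_\omega$ by setting $\xi=0$. The budget condition holds because $b/(512\Delta^2)\ge8q^2b\ge N$. The expected excess risk is at least $(5/8)\cdot4A\varepsilon$, so $N_{\rm blind}(A\varepsilon)>N\ge c_An\ln(1/\varepsilon)$. □

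## 4 REFINED BOUNDS IN THE PLANE

For $d=1$, every region is a scaled translate of the unit interval, so blindness costs nothing. For $d=2$, the cost is polynomial but smaller than in Theorem 1.

**Theorem 4 (Planar regions).** *Let $d=2$.*

- *(a) For every instance and $\varepsilon\le1/2$, we have $N_{\rm blind}(C\varepsilon)\le C\varepsilon^{-1/2}N_{\rm aware}(\varepsilon)$.*
- *(b) For $A\ge1$ and $\varepsilon\le c_A$, some instance has $N_{\rm aware}(\varepsilon)\le C_A$ and $N_{\rm blind}(A\varepsilon)\ge c_A\varepsilon^{-1/2}$.*

The proof is in Appendix A. The difference between the dimensions is geometric. In the plane, decision boundaries are rays, and a blind learner can search over their angles. In dimension three, a boundary is a cone over a curve, which can encode an entire word of $\Sigma$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

No choice of uncertainty score makes blind acquisition competitive with region-aware acquisition on all instances. In fixed dimension $d\ge3$, the worst-case loss is a factor $\Theta(\varepsilon^{-2})$, which supervised learning already attains. For large budgets, the loss falls to $\Theta(\log(1/\varepsilon))$.

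We have not determined the budget at which this change occurs. For fixed $d\ge3$, the best additive term in Theorem 2 lies between order $\varepsilon^{-(d+2)/2}$ and $\exp(O(\log^2(1/\varepsilon)))$. It also remains open whether Algorithm 1 has an efficient counterpart, and how the answers change under a margin condition.

## A COMPLEMENTARY PROOFS

*Proof of Corollary 1.* Use the parameters from the proof of Theorem 1. Consider a frozen version of IWAL-PU that keeps $H_t=\mathcal H$. Its query rule is blind. It labels a probe with probability $1/4$ and any other feature with probability at most $2\Delta$.

For $h,h'\in\mathcal H$, let $Z_t$ count the labeled samples among the first $t$ at which they differ. This count is binomial with mean at most $t(2\Delta/q+1/K)\le t\Delta$. Each such sample contributes at most $L_\ell$ to the difference of the weighted losses. Put $\lambda_t=\ln(2t|\mathcal H|)\ge b\ln2$. The average losses differ by at most $r_t$ whenever $Z_t\le2\sqrt{t\lambda_t}$.

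This inequality is automatic for $t\le4\lambda_t$. For $4\lambda_t<t\le N$, we have $t\Delta\le\sqrt{tb/512}\le\sqrt{t\lambda_t}/4$. By (1), the inequality then fails with probability at most $e^{-4\lambda_t}=(2t|\mathcal H|)^{-4}$. A union bound over $h,h',t$ shows that IWAL-PU and its frozen version coincide for $\lfloor N\rfloor$ rounds with probability at least $3/4$.

Suppose that every horizon is at most $N$. The frozen version is then a blind learner with at most $N$ labels, since it can run for $\lfloor N\rfloor$ rounds and use a prefix of the data once $S$ is revealed. By the proof of Theorem 1, IWAL-PU has excess risk at least $4A\varepsilon$ with probability at least $3/4-1/4$ under the random choice of $(\sigma,\xi)$. This contradicts the assumption, so some horizon exceeds $N$. For that region, each of the first $\lfloor N\rfloor$ rounds acquires a label with probability at least $(3/4)(1/8)$. □

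*Proof of Lemma 3.* We consider pairs $(U,\tau)$ of a cell $U\in\mathcal U$ and a tuple $\tau\in\mathcal W^{\bar d}$. A probability vector $P$ on these pairs is *certified* by a region $S\ni0$ if there are weights $\alpha_i(U,\tau)\ge0$ such that, for all $U,y,\tau$,
$$\sum_{(\tau',i):\,\tau'_i=y}\alpha_i(U,\tau')\le\nu(U,y),\qquad\gamma P(U,\tau)\le\min_{w\in S}\sum_{i=1}^{\bar d}\alpha_i(U,\tau)\operatorname{reg}_S(w,\tau_i).\tag{5}$$
Let $\mathcal P(\mathcal U)$ be the convex hull of the certified vectors. It is compact, because the regions containing $0$ form a compact set in the Hausdorff metric. Define
$$\beta(U,\tau)=\prod_{i=1}^{\bar d}\nu(U,\tau_i)^{1/\bar d},\qquad\Phi(\mathcal U)=\min_{P\in\mathcal P(\mathcal U)}\mathrm{KL}(P\|\beta).$$
Here $\mathrm{KL}(P\|\beta)=\sum P\ln(P/\beta)$, and the minimum of an empty set is $\infty$. Since $\beta(U,\tau)\le\nu(U):=\sum_y\nu(U,y)$, the total mass of $\beta$ is at most $W^{\bar d}$. Thus $\Phi\ge-\bar d\ln W$.

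**Monotonicity.** Let $\mathcal U'$ refine $\mathcal U$. For $(U,\tau)$ with $\beta(U,\tau)>0$ and for cells $U'\subseteq U$ of $\mathcal U'$, put
$$p_i(U')=\frac{\nu(U',\tau_i)}{\nu(U,\tau_i)},\qquad\vartheta(U,\tau)=\sum_{U'\subseteq U}\prod_ip_i(U')^{1/\bar d},\qquad o(U,\tau)=\sum_{U'\subseteq U}\min_ip_i(U').$$
Set $\vartheta=o=0$ elsewhere. Then $\sum_{U'\subseteq U}\beta(U',\tau)=\vartheta(U,\tau)\beta(U,\tau)$, and $\vartheta\le1$ by Hölder's inequality.

For $P'\in\mathcal P(\mathcal U')$, let $Q(U,\tau)=\sum_{U'\subseteq U}P'(U',\tau)$. Summing the weights in (5) shows that $Q\in\mathcal P(\mathcal U)$, since a minimum of sums is at least the sum of the minima. The log-sum inequality gives
$$\mathrm{KL}(P'\|\beta)\ge\mathrm{KL}(Q\|\vartheta\beta)\ge\mathrm{KL}(Q\|\beta).\tag{6}$$
Hence $\Phi(\mathcal U')\ge\Phi(\mathcal U)$.

**Part (a).** Delete every pair $(U,y)$ with $\nu(U,y)<\gamma\nu(U)/W$. This removes mass at most $\gamma$. Since $\operatorname{reg}_S\le1$, the value $J'$ of $J_{\mathcal U}(S)$ for the remaining measure exceeds $\gamma$.

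In each cell, write the remaining measure as a sum of measures that have the same barycenter and at most $\bar d$ atoms each. This is possible because the probability vectors on a given finite set with a given barycenter form a polytope whose vertices have at most $d+1$ atoms. Encode each piece as a tuple with weights $\alpha_i$. Repeat an atom with weight zero if necessary, and merge pieces with the same tuple.

One decision is optimal for all pieces in a cell, so the minima in (5) sum to $J'$. Dividing them by $J'$ gives a certified vector $P$. On its support, $P(U,\tau)\le\nu(U)/\gamma$ and $\beta(U,\tau)\ge\gamma\nu(U)/W$. This proves (a).

**Part (b).** Let $P$ attain $\Phi(\mathcal U)$, which is finite by (a). Write $P=\sum_l\lambda_lP_l$ as a convex combination with $\lambda_l>0$, where $P_l$ is certified by $S_l$. Set $\bar S=\sum_l\lambda_lS_l$.

Let the decisions $w_{U'}$ attain $J_{\mathcal U'}(S_l)$. Using the two inequalities in (5) in turn,
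$$J_{\mathcal U'}(S_l)\ge\sum_{(U,\tau):\,\beta>0}\ \sum_{U'\subseteq U}\sum_i\alpha_i(U,\tau)\,p_i(U')\operatorname{reg}_{S_l}(w_{U'},\tau_i)\ge\gamma\,\mathbb E_{P_l}[o].$$
By linearity in the region, $\mathbb E_P[o]\le J_{\mathcal U'}(\bar S)/\gamma\le e^{-2}$.

Next we bound $\vartheta$ in terms of $o$. Separate the smallest factor in each product, apply the AM–GM inequality to the other $d$ factors, and then apply Hölder's inequality:
$$\vartheta\le\sum_{U'}\big(\min_ip_i(U')\big)^{1/\bar d}\Big(\frac1d\sum_ip_i(U')\Big)^{d/\bar d}\le o^{1/\bar d}\Big(\frac{\bar d}d\Big)^{d/\bar d}\le(e\,o)^{1/\bar d}.$$
Jensen's inequality now gives $\mathbb E_P[\vartheta]\le e^{-1/\bar d}$.

The minimizer $P$ of $\mathrm{KL}(\cdot\|\beta)$ over a convex set satisfies $\mathrm{KL}(Q\|\beta)\ge\mathrm{KL}(Q\|P)+\mathrm{KL}(P\|\beta)$ for every $Q$ in that set [Csiszár, 1975]. Combining this with (6), every $P'\in\mathcal P(\mathcal U')$ satisfies
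$$\mathrm{KL}(P'\|\beta)\ge\Phi(\mathcal U)+\mathrm{KL}(Q\|\vartheta P)\ge\Phi(\mathcal U)-\ln\mathbb E_P[\vartheta]\ge\Phi(\mathcal U)+1/\bar d.\qquad\square$$

*Proof of Theorem 4.* For part (b), use the instance of Theorem 1 with $L=1$, $\Sigma=[q]$, $b=100$, and the parameters, points and regions in (4). Distinct words agree nowhere, so the same aware learner works with at most $100mR$ labels. Lemma 2 applies with $N=qe^{-b/8}\le b/(512\Delta^2)$ and gives $N_{\rm blind}(A\varepsilon)>N\ge c_A\varepsilon^{-1/2}$.

We now prove part (a). Write $h^*(x)=\rho(x)(\cos\varphi(x),\sin\varphi(x))$. For an angle $\theta$ and a classifier $g:\mathcal X\to\{\pm1\}$, define the *loss* at $x$ as $\big(-g(x)\rho(x)\sin(\varphi(x)-\theta)\big)_+$, and let $\operatorname{err}_\theta(g)$ be its mean. This is the excess risk of an endpoint policy on the unit segment with direction $(-\sin\theta,\cos\theta)$. Rounding a policy to the nearer endpoint at most doubles its risk. One aware run therefore gives a classifier with $\mathbb E\operatorname{err}_\theta\le2\varepsilon$.

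**Reduction to segments.** It suffices to collect data from which, for each fixed $\theta$, we can build a classifier with $\mathbb E\operatorname{err}_\theta=O(\varepsilon)$. To see this, take a polygon $S'\subseteq S$ within Hausdorff distance $\varepsilon$ of $S$. The centrally symmetric polygon $S'+(-S')$ is a Minkowski sum of segments. Their total length is the perimeter of $S'$, which is at most $\pi$.

Adding the segment policies gives expected excess risk $O(\varepsilon)$ on $S'+(-S')$. Write each decision as $w+w'$ with $w\in S'$ and $w'\in-S'$. Regrets are nonnegative and add under this decomposition, so the policy $w$ has expected excess risk $O(\varepsilon)$ on $S$.

**Acquisition.** We measure angular distances modulo $\pi$, and the classifier at $\theta+\pi$ is the negative of the one at $\theta$. Level $k\ge4$ has grid spacing $\ell_k=\pi2^{-k}$, and its *cells* are the arcs between adjacent grid angles. Choose an integer $k^*$ with $\ell_{k^*}\le\sqrt\varepsilon<2\ell_{k^*}$. A level-$k$ classifier is the majority vote of $4R_k$ fresh aware runs, where $R_k=2+|k-k^*|$.

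At level 4, compute the classifiers at all 16 angles. Assign each $x$ to a cell whose endpoint classifiers disagree at $x$. Such a cell exists because of the sign change after a half turn. Call a level-$k$ cell *heavy* if its assigned mass exceeds $\varepsilon/\ell_k$.

For each heavy cell $I$, compute all level-$(k+1)$ classifiers in the concentric arc $5I$. Reassign each feature of $I$ to a level-$(k+1)$ cell in $5I$ whose endpoint classifiers disagree at that feature, if one exists. All other features are dropped.

Level $k$ has at most $\min\{\pi/\ell_k,\ell_k/\varepsilon\}=O(\varepsilon^{-1/2}2^{-|k-k^*|})$ heavy cells, and none once $\ell_k\le\varepsilon$. Each heavy cell needs 11 classifiers. The total is $O(\varepsilon^{-1/2})$ aware runs.

**Accuracy of the votes.** Suppose fewer than $R_k$ runs have error above $t$. Wherever the majority is wrong, more than $R_k$ of the other runs are wrong, so the majority has error at most $4t$. Markov's inequality and a union bound give, for $u>0$,
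$$\mathbb P(\operatorname{err}>128\varepsilon u)\le2^{4R_k}(16u)^{-R_k}=u^{-R_k}.$$
Imagine that the classifiers for all levels and grid angles are drawn in advance. Fix $\theta$, and let $Z$ be the largest error, over all levels $j$, of the at most 19 level-$j$ classifiers within $9\ell_j$ of $\theta$. For $u\ge2$, we have $\mathbb P(Z>128\varepsilon u)\le57u^{-2}$. Hence $\mathbb EZ=O(\varepsilon)$.

**Tracking.** Say that $x$ is *tracked* at level $j$ if it is assigned to a cell within $\ell_j$ of $\varphi(x)$. Suppose that $j=4$, or that $x$ is tracked in a heavy cell $I$ at level $j-1$. We claim that if $x$ is not tracked at level $j$, then some level-$j$ classifier within $8\ell_j$ of $\varphi(x)$ has loss at least $\rho(x)\ell_j/2$ at $x$.

If $x$ is unassigned, the classifiers at the ends of $5I$ agree although the true signs differ. If $x$ is assigned to a distant cell, its endpoint classifiers differ although the true signs agree. In both cases a classifier errs at angular distance between $\ell_j$ and $8\ell_j$, which proves the claim.

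**The classifier for $\theta$.** Let $k$ be the first level with no heavy cell within $2\ell_k$ of $\theta$. Either $k=4$, or $\theta$ lies in $5I$ for a heavy cell $I$ of level $k-1$. So the classifier $g$ at the level-$k$ angle $\theta'$ nearest to $\theta$ has been computed, and we use it.

Let $G$ be the set of features with $\varphi(x)$ within $\ell_k$ of $\theta$. Outside $G$, the loss of $g$ at $\theta$ is at most twice its loss at $\theta'$. Therefore
$$\operatorname{err}_\theta(g)\le2Z+\ell_k\,\mathbb E_x[\rho\mathbf 1_G].$$

For $x\in G$, consider the first level $j$ at which $x$ fails to be tracked in a heavy cell. By the choice of $k$, we have $j\le k$. Either $x$ lies in one of at most six non-heavy cells within $2\ell_j$ of $\theta$, or the tracking claim applies to it. Summing over levels,
$$\mathbb E_x[\rho\mathbf 1_G]\le\sum_{j=4}^k\frac{6\varepsilon+38Z}{\ell_j}\le\frac{12\varepsilon+76Z}{\ell_k}.$$
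Thus $\mathbb E\operatorname{err}_\theta(g)\le12\varepsilon+78\,\mathbb EZ=O(\varepsilon)$. □
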